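# Optimal Rates for Kendall's τ and Rank Canonical Correlation Analysis under Interval Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank canonical correlation analysis (CCA) relates two vectors of event times through their pairwise Kendall's τ correlations. It has been proposed that the method be extended to interval-censored data by estimating these correlations without bias. We show that no unbiased estimator with bounded variance can be built from a fixed number of subjects, and we determine what can be achieved instead. With a bounded number of random inspection times and an unrestricted copula, the minimax rate for Kendall's τ is $n^{-3/11}$, up to logarithmic factors. The same rate holds for the rank canonical correlations in fixed dimension. The exponent rises to $2/5$ for bounded densities, and reaches $1/2$ only for Hölder densities of order $1/2$. One explicit estimator attains all of these rates without knowing the regularity or the inspection law. For Spearman's ρ, the minimax exponent is $2/5$ even when the copula is unrestricted.

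**Key words and phrases:** Canonical correlation analysis; Current status data; Interval censoring; Kendall's τ correlation; Minimax rate.

## 1. Introduction

Kendall's τ is a standard measure of association between event times, because it needs no model and does not depend on the time scale. Under right-censoring with sufficient follow-up, it can be estimated from a bivariate survival curve (Wang and Wells, 2000). He, Zhou and Zou (2024) estimated it by inverse probability weighting, and used the resulting matrices to define a robust rank CCA (RRCCA). They left interval-censored data for future work, and suggested proceeding through an unbiased estimator of each pairwise rank correlation.

Interval censoring occurs whenever an event, such as an infection or the emergence of a tooth, can be detected only at an examination. For such data, Betensky and Finkelstein (1999) estimated τ by multiple imputation, and Bogaerts and Lesaffre (2008) used a smooth density estimate. Wang and Ding (2000) assumed a parametric copula, and Kim et al. (2015) modified Kendall's statistic to test independence. Convergence rates are available for the joint distribution function (Wu and Zhang, 2012; Gao and Wellner, 2013; Groeneboom, 2013). However, we know of no minimax theory for a rank correlation under interval censoring. Smooth functionals of a single interval-censored time are estimable at the root-$n$ rate (Huang and Wellner, 1995; Geskus and Groeneboom, 1999), so one might expect the same of τ.

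We show that this expectation is false, and find the correct exponent. Over classes indexed by a regularity parameter $\alpha\in[1/2,3/2]$, the minimax rate is $n^{-r(\alpha)}$ up to logarithms, where

$$
r(\alpha)=\max\Big\{\frac{3\alpha}{5\alpha+3},\ \frac{2\alpha}{2\alpha+3}\Big\}. \tag{1.1}
$$

The class with $\alpha=1/2$ contains every copula, and $r(1/2)=3/11$. The lower bound holds for any fixed number of visits, even when the margins and the inspection law are known. The upper bound uses one inspection of each component, and allows the inspection times to be dependent. We also find the exponent for Spearman's ρ, which is strictly larger when the copula is unrestricted.

The second term in (1.1) is of the type familiar from quadratic functionals (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990). From that literature we borrow sample splitting, priors with random signs, and thresholding (Gayraud and Tribouley, 1999; Cai and Low, 2005). The first term has a different origin. A probability measure is nonnegative, so coarse scales partly reveal where its fine structure lies. Our estimator exploits this fact. Our lower bound shows that it cannot be exploited further, by hiding the fine structure on random binary nets.

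Section 2 recalls the RRCCA, and Section 3 constructs the estimators. Section 4 states the rates, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. A Brief Review of Rank CCA

Let $\mathbf T=(T_1,\ldots,T_{p+q})$ stack the vectors $\mathbf X\in\mathbb R^p$ and $\mathbf Y\in\mathbb R^q$, which have continuous margins. With independent copies $\mathbf T'$ and $\mathbf T''$, the Kendall and Spearman correlations of $(T_1,T_2)$ are

$$
\tau=E\{\operatorname{sgn}(T_1-T_1')\operatorname{sgn}(T_2-T_2')\},\qquad
\rho=3E\{\operatorname{sgn}(T_1-T_1')\operatorname{sgn}(T_2-T_2'')\}.
$$

If the pair has law $\mu$, distribution function $F$ and margins $F_1,F_2$, then $\tau=4\int F\,d\mu-1$ and $\rho=12\iint F\,dF_1dF_2-3$.

The matrix $\mathbf S$ of all Kendall correlations is the covariance matrix of $\operatorname{sgn}(\mathbf T-\mathbf T')$. The rank canonical correlations $1\ge\tau_1^c\ge\tau_2^c\ge\cdots$ are the singular values of

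$$
\mathbf S_{\mathbf{XX}}^{-1/2}\mathbf S_{\mathbf{XY}}\mathbf S_{\mathbf{YY}}^{-1/2}. \tag{2.1}
$$

The RRCCA substitutes an entrywise estimate of $\mathbf S$ into (2.1). Its Spearman version is defined in the same way.

## 3. Methodology

We take the event times to lie in $[0,1]$, after a known increasing change of scale if necessary. Component $T_k$ is examined at a finite, nonempty random set of times $\mathcal V_k\subset[0,1]$. We observe these times and the indicators $I(T_k\le v)$, $v\in\mathcal V_k$, for $n$ independent and identically distributed subjects. The sets $\mathcal V_k$ are jointly independent of $\mathbf T$, but may depend on each other.

It suffices to treat one pair $(T_1,T_2)$. For each subject, draw $U_k$ uniformly from $\mathcal V_k$, independently for $k=1,2$, and let $\Delta_k=I(T_k\le U_k)$.

### 3.1 A multiscale expansion

For $j\ge0$ and $0\le i\le2^j$, let $\phi_{j,i}(x)=(1-|2^jx-i|)_+$ on $[0,1]$. These hat functions sum to one over $i$. Hence

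$$
\theta_{jl}(u)=E\{\phi_{j,u_1}(T_1)\phi_{l,u_2}(T_2)\},\qquad 0\le u_1\le2^j,\quad 0\le u_2\le2^l,
$$

is a probability vector. We identify $u$ with the node $(u_12^{-j},u_22^{-l})$, and always write $s=j+l$.

Let $\mathbf D_j$ be the antisymmetric matrix indexed by $\{0,\ldots,2^j\}$ whose only nonzero entries below the diagonal are $\mathbf D_0(1,0)=1$ and, for $j\ge1$,

$$
\mathbf D_j(i+1,i)=1/2\ \text{ for all } i,\qquad \mathbf D_j(i+2,i)=1/4\ \text{ for odd } i.
$$

Put $\mathbf a_j=\mathbf D_j\{\theta_{j0}(\cdot,0)+\theta_{j0}(\cdot,1)\}$ and $\mathbf b_l=\mathbf D_l\{\theta_{0l}(0,\cdot)+\theta_{0l}(1,\cdot)\}$. Lemma 1 shows that τ and ρ are the sums over $j,l\ge0$ of

$$
\tau_{jl}=\theta_{jl}^{\mathrm T}(\mathbf D_j\otimes\mathbf D_l)\theta_{jl},\qquad
\rho_{jl}=3\,\theta_{jl}^{\mathrm T}(\mathbf a_j\otimes\mathbf b_l). \tag{3.1}
$$

### 3.2 Estimating the masses

Let $I_{j,i}=[i2^{-j},(i+1)2^{-j})$, and define

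$$
\psi_{j,i}(v,\delta)=
\begin{cases}
2^j\delta\,\{I(v\in I_{j,i})-I(v\in I_{j,i-1})\},& i<2^j,\\
2^j(1-\delta)\,I(v\in I_{j,i-1}),& i=2^j.
\end{cases}
$$

Direct integration gives

$$
\int_0^1\psi_{j,i}\{v,I(x\le v)\}\,dv=\phi_{j,i}(x). \tag{3.2}
$$

Let $M=2^J$ be the largest power of two with $M^2\le n/\log^2n$, and divide the unit square into $M^2$ equal squares. In each square, take the first three subjects whose $(U_1,U_2)$ falls there, and assign them to groups $0$, $1$ and $2$. If some square has fewer than three subjects, we set the estimates of τ and ρ to zero. Otherwise, for $j,l\le J$ and $g=0,1,2$, let

$$
\widehat\theta^{(g)}_{jl}(u)=\frac1{M^2}\sum_{i\in\text{group }g}\psi_{j,u_1}(U_1^{(i)},\Delta_1^{(i)})\,\psi_{l,u_2}(U_2^{(i)},\Delta_2^{(i)}).
$$

Each group has one subject per square, so the inspection density need not be estimated.

### 3.3 Screening and thresholding

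Put $N=M^2/(320\log n)$, $\sigma_s^2=2^s/N$, and

$$
e_s=\max\big[N^{-1/2},\ \min\{2^{3s/2}/N,\ (2^s/N)^{3/5}\}\big]. \tag{3.3}
$$

For each $j,l\le J$ with $2^s\le N$, we select a set $\mathcal A_{jl}$ of nodes. If $2^s\le N^{4/9}$, all nodes are selected. Otherwise, let $s'$ be the largest integer with $2^{s'}\le Ne_s^2$, so that $0\le s'\le s$, and let $j'=\min(j,s')$ and $l'=s'-j'$. Write $u^*$ for the node of the coarser grid $(j',l')$ nearest to $u$, with ties broken downward. Then set

$$
\mathcal A_{jl}=\{u:\widehat\theta^{(0)}_{j'l'}(u^*)>3e_s\}.
$$

Our estimator of Kendall's τ is

$$
\widehat\tau=\sum_{j,l\le J,\ 2^s\le N}\widehat\tau_{jl}\,I(|\widehat\tau_{jl}|>e_s\log n),\qquad
\widehat\tau_{jl}=\sum_{u\in\mathcal A_{jl}}\widehat\theta_{jl}^{(1)}(u)\,\{(\mathbf D_j\otimes\mathbf D_l)\widehat\theta_{jl}^{(2)}\}(u).
$$

Applying it to every pair gives a symmetric matrix $\widehat{\mathbf S}$ with unit diagonal, and (2.1) then gives estimates $\widehat\tau^c_i$.

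Spearman's ρ needs no screening. With $\widehat{\mathbf a}_j$ computed from group 1 and $\widehat{\mathbf b}_l$ from group 2, let

$$
\widehat\rho=3\sum_{j,l:\ 2^s\le N^{2/5}}(\widehat\theta^{(0)}_{jl})^{\mathrm T}(\widehat{\mathbf a}_j\otimes\widehat{\mathbf b}_l).
$$

## 4. Theory

Fix $L\ge3$. Let $\mathcal F_\alpha$ be the set of laws $\mu$ on $[0,1]^2$ whose marginal densities are bounded by $L$ and that satisfy the following.

- For $1/2\le\alpha\le1$: every axis-parallel rectangle $R$, of area $|R|$, has $\mu(R)\le L|R|^\alpha$.
- For $1<\alpha\le3/2$: $\mu$ has a density $f\le L$ with $|f(t)-f(t')|\le L\|t-t'\|^{\alpha-1}$.

When $\alpha=1/2$, the rectangle condition follows from the bound on the margins. Thus $\mathcal F_{1/2}$ places no restriction on the copula. The class $\mathcal F_1$ consists of the laws with density at most $L$.

We use the following conditions.

**(C1)** For some $\eta>0$, the law of $(U_1,U_2)$ is at least $\eta$ times Lebesgue measure on $[0,1]^2$.

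**(C2)** There is a random vector $V\in[0,1]^K$, with density bounded by a constant $B$, such that $\mathcal V_1\cup\mathcal V_2\subset\{V_1,\ldots,V_K\}$ and $(V,\mathcal V_1,\mathcal V_2)$ is independent of $\mathbf T$.

**(C3)** The smallest eigenvalues of $\mathbf S_{\mathbf{XX}}$ and $\mathbf S_{\mathbf{YY}}$ are at least $\kappa>0$.

Condition (C1) is used for the upper bounds and (C2) for the lower bounds. Both hold for bivariate current status data with an inspection density bounded above and away from zero. Both also hold when the components are examined together at $K\ge2$ visits, if the visit density is bounded in this way on $\{0<v_1<\cdots<v_K<1\}$. Condition (C3) is taken from He et al. (2024).

**Theorem 1.** *Under (C1), for each $\alpha\in[1/2,3/2]$, there are constants $C$ and $n_0$, depending only on $(\alpha,L,\eta)$, such that for $n\ge n_0$,*

$$
\sup_{\mu\in\mathcal F_\alpha}\Pr\big\{|\widehat\tau-\tau|>Cn^{-r(\alpha)}\log^5n\big\}\le n^{-8}.
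$$

The estimator does not involve $\alpha$, $L$ or $\eta$. The next theorem shows that its exponent is optimal for every $\alpha$.

**Theorem 2.** *Under (C2), for each $\alpha\in[1/2,3/2]$, there is a constant $c_0>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\widetilde\tau}\ \sup_{\mu\in\mathcal F_\alpha}\Pr\big\{|\widetilde\tau-\tau|>c_0(n\log^3n)^{-r(\alpha)}\big\}\ge\frac12 .
$$

*The infimum is over all estimators, including those that use the inspection law. The bound remains true if $\mu$ is restricted to have uniform margins, and if $\tau$ is replaced by $|\tau|$.*

In particular, for $\alpha<3/2$, no statistic of a fixed number of subjects is unbiased for τ with bounded variance over $\mathcal F_\alpha$. Averaging such a statistic would give the root-$n$ rate.

**Remark 1.** The exponent $3/11$ has the following informal explanation. A copula can put mass $h$ on each of $1/h$ cells of side $h$, and its shape inside these cells changes τ by order $h$. Each mass is estimated with error $\sigma=1/(h\sqrt n)$. A quadratic statistic over $k$ candidates per heavy cell then has error $\sigma^2(k/h)^{1/2}$, which we equate to $h$. Using all cells, $k=1/h$, gives $h=n^{-1/4}$. Knowing the heavy cells, $k=1$, would give $n^{-2/7}$. Screening at a coarser scale leaves $k=\sigma^2/h^2$ candidates, and gives $n^{-3/11}$.

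**Theorem 3.** *Let $\alpha\in[1/2,1]$. Under (C1), the conclusion of Theorem 1 holds for $\widehat\rho-\rho$ with $r(\alpha)$ replaced by $2/5$. Under (C2), the displayed bound of Theorem 2 holds for $\rho$ and for $|\rho|$, with the same replacement.*

He et al. (2024) found the Spearman version of the RRCCA slightly less accurate than the Kendall version in right-censored simulations. Under interval censoring, the worst-case comparison favors Spearman's ρ by a power of $n$.

**Theorem 4.** *Suppose that (C3) holds, and that every pair of components satisfies (C1) and has its law in $\mathcal F_\alpha$. Let $\epsilon_n=Cn^{-r(\alpha)}\log^5n$, with $C$ from Theorem 1. If $n$ is large and $(p+q)\epsilon_n\le\kappa/2$, then with probability at least $1-n^{-7}$,*

$$
\|\widehat{\mathbf S}-\mathbf S\|\le(p+q)\epsilon_n,\qquad
\max_i|\widehat\tau_i^c-\tau_i^c|\le4(p+q)\epsilon_n/\kappa,
$$

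*where $\|\cdot\|$ is the spectral norm. Conversely, if (C2) holds for the pair $(X_1,Y_1)$, then the lower bound of Theorem 2 holds for $\tau_1^c$, for any $p$ and $q$, even when $\mathbf S_{\mathbf{XX}}$ and $\mathbf S_{\mathbf{YY}}$ are identity matrices.*

## 5. Conclusion

We have found the minimax exponents of Kendall's τ, Spearman's ρ and the rank canonical correlations under interval censoring. Rank CCA remains consistent without a copula model, but its Kendall version has worst-case exponent $3/11$. No fixed number of additional random visits improves this exponent.

Several questions remain. The upper and lower bounds differ by powers of $\log n$, and we have not shown that the factor $p+q$ in Theorem 4 is necessary. We have also assumed that the inspections cover the support of the event times. Finally, the estimator discards data to keep the analysis short, and we have not studied its finite-sample performance.

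## A. Appendix

Throughout, $n$ is sufficiently large, and $C$ is a constant that may change between occurrences. It depends at most on $\alpha$, $L$, $\eta$, $K$ and $B$.

### A.1 Upper bounds

The vector $\theta_{jl}$ has at most $4\cdot2^s$ entries. The absolute row and column sums of $\mathbf D_j$ are at most $3/2$. Hence $\mathbf D=\mathbf D_j\otimes\mathbf D_l$ has norm at most $9/4$ on each of $\ell_1$, $\ell_2$ and $\ell_\infty$.

**Lemma 1.** *For $\mu\in\mathcal F_\alpha$, we have*

$$
\Big|\tau-\sum_{j,l\le J}\tau_{jl}\Big|+\Big|\rho-\sum_{j,l\le J}\rho_{jl}\Big|\le C2^{-J},
$$

$$
\|\theta_{jl}\|_2^2\le4L\,2^{-\min(\alpha,1)s},\qquad|\tau_{jl}|\le C2^{-\alpha s},\qquad|\rho_{jl}|\le C2^{-s}.
$$

*Proof of Lemma 1.* Let $H_j(x,x')=\sum_{i,i'}\operatorname{sgn}(i-i')\phi_{j,i}(x)\phi_{j,i'}(x')$ and $H_{-1}=0$. For $j\ge1$ and $i>i'$, the value $H_{j-1}(i2^{-j},i'2^{-j})$ is $1/2$ if $i-i'=1$, is $3/4$ if $i-i'=2$ and $i$ is odd, and is $1$ otherwise. Because $H_{j-1}$ is piecewise bilinear on the grid of level $j$,

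$$
H_j(x,x')-H_{j-1}(x,x')=\sum_{i,i'}\mathbf D_j(i,i')\phi_{j,i}(x)\phi_{j,i'}(x'),\qquad j\ge0.
$$

Thus the two partial sums equal τ and ρ with each sign replaced by $H_J$. Now $|H_J|\le1$, and $H_J(x,x')=\operatorname{sgn}(x-x')$ if $|x-x'|\ge2^{1-J}$. The first claim follows from $\Pr(|T_k-T_k'|<2^{1-J})\le4L2^{-J}$.

Each product of hats is supported on a rectangle of area at most $4\cdot2^{-s}$. Together with $\|\theta_{jl}\|_2^2\le\|\theta_{jl}\|_\infty$, this proves the bound on $\theta_{jl}$, and hence the bound on $\tau_{jl}$ for $\alpha\le1$. The bounded margins give $\|\mathbf a_j\|_\infty\le C2^{-j}$ and $\|\mathbf b_l\|_\infty\le C2^{-l}$, which proves the bound on $\rho_{jl}$.

For $\alpha>1$, antisymmetry and the Cauchy–Schwarz inequality give

$$
|\tau_{jl}|\le\|(\mathbf D_j\otimes\mathbf I)\theta_{jl}\|_2\,\|(\mathbf I\otimes\mathbf D_l)\theta_{jl}\|_2 .
$$

If $3\le u_1\le2^j-3$, entry $u$ of the first vector is a combination of $\theta_{jl}(u_1-i,u_2)-\theta_{jl}(u_1+i,u_2)$ for $i=1,2$. The hats involved are translates of each other, so the Hölder condition bounds this entry by $C2^{-s-(\alpha-1)j}$. The remaining entries number at most $C2^l$, and each is bounded by $C2^{-s}$. Because $\alpha-1\le1/2$, the first norm is at most $C2^{-s/2-(\alpha-1)j}$. Multiplying by the analogous bound for the second norm completes the proof. □

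Each of the $M^2$ squares has probability at least $\eta\log^2n/n$. By Chernoff's bound, the three groups exist except with probability $n\exp(-\eta\log^2n/8)\le n^{-10}$. We condition on the selected inspection times and assume that the groups exist. The subjects in the groups then have independent event times with law $\mu$.

**Lemma 2.** *We can write $\widehat\theta_{jl}^{(g)}=\theta_{jl}+\beta_g+\xi_g$, where $\beta_g$ is nonrandom and $\|\beta_g\|_\infty\le N^{-1/2}$. For any vector $v$ independent of group $g$,*

$$
\Pr(|v^{\mathrm T}\xi_g|>\sigma_s\|v\|_2)\le2n^{-10}. \tag{A.1}
$$

*Proof of Lemma 2.* Let $\xi_g$ be the centered estimator. By (3.2), $\theta_{jl}(u)$ is the integral over the unit square of the conditional mean of $\psi_{j,u_1}\psi_{l,u_2}$, given the inspection pair. This mean vanishes outside at most $4M^22^{-s}$ of the small squares. On each of them, it is $\pm2^s$ times a quadrant probability, which varies by at most $2L/M$. Therefore $\|\beta_g\|_\infty\le8L/M\le N^{-1/2}$.

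A subject contributes to at most four entries, by at most $2^s/M^2$ each, and each entry involves at most $4M^22^{-s}$ subjects. Hence $v^{\mathrm T}\xi_g$ is a sum of independent centered terms whose squared ranges add to at most $R^2=64\cdot2^s\|v\|_2^2/M^2$. The inequality of Hoeffding (1963) gives $\Pr(|v^{\mathrm T}\xi_g|>x)\le2\exp(-2x^2/R^2)$, which yields (A.1). □

Below, (A.1) is applied $O(n\log^2n)$ times, so the total failure probability is less than $n^{-8}$. We work outside these failures. In particular, taking coordinate vectors gives

$$
\|\widehat\theta_{jl}^{(g)}-\theta_{jl}\|_\infty\le2\sigma_s . \tag{A.2}
$$

**Lemma 3.** *For all $j,l\le J$ with $2^s\le N$, we have $|\widehat\tau_{jl}-\tau_{jl}|\le C(e_s+\sigma_s\|\theta_{jl}\|_2)$.*

*Proof of Lemma 3.* Drop the subscripts $j,l$. We first show that

$$
|\mathcal A|^{1/2}\sigma_s^2\le2e_s,\qquad\theta(u)\le20e_s\ \text{ for }u\notin\mathcal A. \tag{A.3}
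$$

If $2^s\le N^{4/9}$, this follows from $|\mathcal A|\le4\cdot2^s$ and $e_s\ge2^{3s/2}/N$.

Otherwise, $e_s^5=\sigma_s^6$ and $\sigma_{s'}\le e_s$. By (A.2), a coarse node that passes the screen has mass above $e_s$, so at most $1/e_s$ nodes pass. Each is nearest to at most $2^{s-s'}\le2\sigma_s^2/e_s^2$ fine nodes. Thus $|\mathcal A|\sigma_s^4\le2\sigma_s^6/e_s^3=2e_s^2$. A coarse node that fails the screen has mass at most $5e_s$. A coarse hat is a nonnegative combination of fine hats, with coefficient at least $1/2$ at each fine node nearest to it. Hence $\theta(u)\le4\theta_{j'l'}(u^*)$, and (A.3) follows.

Let $\mathbf P$ be the coordinate projection onto $\mathcal A$. Then

$$
\begin{aligned}
\widehat\tau_{jl}-\tau_{jl}={}&-\theta^{\mathrm T}(\mathbf I-\mathbf P)\mathbf D\theta
+\big(\beta_1^{\mathrm T}\mathbf{PD}\theta+\theta^{\mathrm T}\mathbf{PD}\beta_2+\beta_1^{\mathrm T}\mathbf{PD}\beta_2\big)\\
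&+\xi_1^{\mathrm T}\mathbf{PD}\widehat\theta^{(2)}+(\theta+\beta_1)^{\mathrm T}\mathbf{PD}\xi_2 .
\end{aligned}
$$

By (A.3) and $\|\theta\|_1=1$, the first term is bounded by $45e_s$. The bracket is bounded by $C(N^{-1/2}+|\mathcal A|/N)\le Ce_s$, because $|\mathcal A|/N\le2|\mathcal A|^{1/2}\sigma_s^2$. By (A.1) and (A.2), each of the last two terms is bounded by $C\sigma_s(\|\theta\|_2+|\mathcal A|^{1/2}\sigma_s)$. Applying (A.3) again completes the proof. □

*Proof of Theorem 1.* Let $\epsilon=N^{-r(\alpha)}$, and define the real number $s_*$ by $2^{-\alpha s_*}=\epsilon$. By (1.1) and (3.3), $e_{s_*}=\epsilon$ and $2^{s_*}\le N$. Moreover, $e_s$ is nondecreasing, and $\sigma_s^2\le e_s$ when $2^s\le N$.

If $\alpha>1$, Lemma 1 gives $\sigma_s\|\theta_{jl}\|_2\le CN^{-1/2}\le Ce_s$. If $\alpha\le1$, it gives $\sigma_s^2\|\theta_{jl}\|_2^2\le C\sigma_s^22^{-\alpha s}$. In this case, $\sigma_s^22^{-\alpha s}$ is nondecreasing in $s$, and is at most $e_s^2$ for $s\ge s_*$. In both cases, Lemmas 1 and 3 yield

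$$
|\widehat\tau_{jl}-\tau_{jl}|\le C\epsilon\quad(s\le s_*),\qquad|\widehat\tau_{jl}|\le Ce_s\quad(s>s_*).
$$

Thresholding therefore removes every term with $s>s_*$. It changes each of the other $O(\log^2n)$ terms by at most $\epsilon\log n$. Hence

$$
|\widehat\tau-\tau|\le C\epsilon\log^3n+C\sum_{s>s_*}(s+1)2^{-\alpha s}+C/M\le C\epsilon\log^3n .
$$

The theorem follows, because $N\asymp n/\log^3n$ and $r(\alpha)\le1/2$. □

### A.2 Comparing two mixtures

Let $Q=(0,\frac12]\times(\frac12,1]$ and $Q_0=(\frac18,\frac38]\times(\frac58,\frac78]$. Define a measure $\Lambda_1$ on intervals $(x,y]\subset(0,\frac12]$ by restricting $(dx+\delta_0)\otimes(dy+\delta_{1/2})$ to $x<y$, where $\delta_0$ and $\delta_{1/2}$ are point masses. Let $\Lambda_2$ be its translate by $1/2$. Then $\Lambda=\Lambda_1\otimes\Lambda_2$ is a finite measure on rectangles $A\subset Q$. For a signed measure $\nu$ and a function $v$, put

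$$
\mathcal I(\nu)=\int\frac{\nu(A)^2}{|A|}\,\Lambda(dA),\qquad
\mathcal I_i(v)=\int\frac{\{v(y)-v(x)\}^2}{y-x}\,d\Lambda_i .
$$

Note that $\mathcal I^{1/2}$ is a seminorm, and that $\mathcal I(dv_1\otimes dv_2)=\mathcal I_1(v_1)\mathcal I_2(v_2)$.

**Lemma 4.** *Let $h\le1/4$. Suppose that $|v|\le1$, that $v$ is $(1/h)$-Lipschitz, and that $v$ vanishes outside an interval $I$ contained in the closed $i$th side of $Q_0$. Then $\mathcal I_i(v)\le C|I|\log(1/h)$.*

*Proof of Lemma 4.* The integrand vanishes unless $x\in I$ or $y\in I$, and it is at most $\min\{4/(y-x),2/h\}$. Its Lebesgue integral is therefore at most $C|I|\log(1/h)$. If one endpoint is at a point mass and the other is in $I$, then $y-x\ge1/8$, so these parts contribute at most $C|I|$. □

The next lemma concerns perturbations placed at a random, unobserved set of sites. Its setting is as follows.

- Each $c$ in a finite set $\mathcal C$ of sites carries a signed measure $\nu_c$ of total mass zero. These measures have disjoint supports in $Q_0$, and every rectangle $A$ has $\nu_c(A)\ne0$ for at most four sites.
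- A random set $\pi\subset\mathcal C$ of *active* sites satisfies $\Pr(c\in\pi)=1/k$ for every $c$.
- The probability measure $\mu_\pi$ has a density that is at least $1/2$ and equals one outside $Q_0$. Moreover, $|\nu_c|\le\mu_\pi/8$ for $c\in\pi$.
- With independent fair signs $\varepsilon_c$, independent of $\pi$, we put $\mu_{\pi,\varepsilon}=\mu_\pi+\sum_{c\in\pi}\varepsilon_c\nu_c$.

**Lemma 5.** *Assume (C2), and let $n\mathcal I(\nu_c)\le z\le1$ for all $c$. Suppose that, for each $c$, we can couple $\pi$ with a set $\pi^c$ distributed as $\pi$ given $c\in\pi$, such that*

$$
n\mathcal I(\mu_{\pi^c}-\mu_\pi)+z\,|\pi^c\triangle\pi|\le C_1 . \tag{A.4}
$$

*Then the total variation distance between the laws of the sample under the priors $\mu_\pi$ and $\mu_{\pi,\varepsilon}$ is at most $C|\mathcal C|^{1/2}z/k+2e^{-n/4}$, where $C$ depends only on $K$, $B$ and $C_1$.*

Revealing $\pi$ would replace $k$ by $k^{1/2}$ in this bound. The additional factor is what produces the first term in (1.1).

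*Proof of Lemma 5.* **Step 1: reduction to a Poisson process.** We may give the statistician more information, by examining both components at all of $V_1,\ldots,V_K$ and at $1/2$. These times partition the square into rectangles. The likelihood of a subject is $\mu(A)$, where $A$ is the rectangle containing $(T_1,T_2)$. Thus $A$ is sufficient, and has law $\mu(A)\Gamma(dA)$, where $\Gamma$ is the mean measure of the partition.

A rectangle not contained in $Q$ is disjoint from it, and has $\mu(A)=|A|$ under both priors. For a rectangle in $Q$, the random endpoints are distinct coordinates of $V$, because the two sides of $Q$ are disjoint. Summing over the choices of endpoints gives $\Gamma\le C_0\Lambda$ on such rectangles, with $C_0=B(K+1)^4$.

Let $n'=2C_0n$, and consider a Poisson process with intensity $n'\mu(A)\Lambda(dA)$. By thinning it and adding independent rectangles outside $Q$, we obtain a Poisson$(2n)$ number of independent draws from $\mu(A)\Gamma(dA)$, without knowing $\mu$. This number is below $n$ with probability at most $e^{-n/4}$. It therefore suffices to compare the two mixtures of this process.

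**Step 2: marking the points.** For each $A$, list the sites with $\nu_c(A)\ne0$ as $c(A,1),\ldots,c(A,4)$, padding the list with a dummy site that is never active. For $x=(A,i)$, let

$$
b_\pi(x)=4I\{c(x)\in\pi\}\,\nu_{c(x)}(A)/\mu_\pi(A)\in[-\tfrac12,\tfrac12].
$$

For $\omega=(\pi,\varepsilon)$, let $\Pi$ be a Poisson process of points $x$ with marks $\zeta=\pm1$. Its intensity, with respect to $\Lambda$ and counting measure, is

$$
\lambda_\omega(x,\zeta)=\frac{n'}4\mu_\pi(A)\{1+\zeta\varepsilon_{c(x)}b_\pi(x)\}.
$$

The rectangles with mark $+1$ form the process of Step 1 for $\mu_{\pi,\varepsilon}$. Setting $\varepsilon=0$ gives the process for $\mu_\pi$. Let $P_1$ and $P_0$ be the corresponding mixture laws of $\Pi$.

The unmarked points have the same law under $P_0$ and $P_1$. Under $P_0$, the marks are independent fair signs, whatever $\pi$ is. Order the sites, with the dummy first. Let $\mathcal G_c$ be generated by all unmarked points and by the marks at the sites preceding $c$. Under $P_1$, given $\mathcal G_c$ and $\pi$, the sign $\varepsilon_c$ is still fair. Therefore, given $\mathcal G_c$, the marks at $c$ have density

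$$
1+\sum_WE_1(b_\pi^W\mid\mathcal G_c)\prod_{x\in W}\zeta_x,\qquad b_\pi^W=\prod_{x\in W}b_\pi(x),
$$

relative to fair signs. Here $W$ ranges over the nonempty subsets of even size of the points with $c(x)=c$.

We apply the chain rule for the Kullback–Leibler divergence, and bound each conditional divergence by the $\chi^2$ divergence. Parseval's identity, followed by Jensen's inequality, gives

$$
\mathrm{KL}(P_1\|P_0)\le\sum_cE_1\sum_W\{E_1(b_\pi^W\mid\mathcal G_c)\}^2\le\sum_cE_1\sum_W\{E_1(b_\pi^W\mid\Pi)\}^2. \tag{A.5}
$$

**Step 3: bounding the posterior means.** Let $p_\omega$ be the density of $\Pi$ given $\omega$, and let $\omega^c=(\pi^c,\varepsilon)$. Write $\mathbb E$ for the average over $(\pi,\pi^c,\varepsilon)$. Because $b_\pi^W$ vanishes unless $c\in\pi$,

$$
E_1(b_\pi^W\mid\Pi)=\frac{\mathbb E(b_{\pi^c}^Wp_{\omega^c})}{k\,\mathbb E\,p_\omega}.
$$

By the Cauchy–Schwarz inequality, the term for $c$ in (A.5) is at most

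$$
k^{-2}\,\mathbb E\int\sum_W(b_{\pi^c}^W)^2\,p_{\omega^c}^2/p_\omega .
$$

The Poisson likelihood formula shows that $p_{\omega^c}^2/p_\omega$ is $e^\chi$ times the density of a Poisson process with intensity $\lambda_{\omega^c}^2/\lambda_\omega$. Under this process, the sum over the sets $W$ of size $i$ has mean $y^i/i!$. Here

$$
\chi=\int\frac{(\lambda_{\omega^c}-\lambda_\omega)^2}{\lambda_\omega},\qquad
y=\int_{c(x)=c}\frac{b_{\pi^c}^2\lambda_{\omega^c}^2}{\lambda_\omega}.
$$

The term for $c$ is therefore at most $k^{-2}\mathbb E\{e^\chi(\cosh y-1)\}$.

We have $\lambda_\omega\ge n'|A|/16$, and $|b_{\pi^c}|\lambda_{\omega^c}\le\frac32n'|\nu_c(A)|$ when $c(x)=c$. Hence $y\le Cz$. In addition,

$$
|\lambda_{\omega^c}-\lambda_\omega|\le\frac{n'}4|(\mu_{\pi^c}-\mu_\pi)(A)|+n'|\nu_{c(x)}(A)|\,I\{c(x)\in\pi^c\triangle\pi\},
$$

so (A.4) gives $\chi\le C$. Thus $\mathrm{KL}(P_1\|P_0)\le C|\mathcal C|z^2/k^2$, and Pinsker's inequality completes the proof. □

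### A.3 Lower bound for Kendall's τ

To verify (A.4), we need a random permutation that can be forced through any given cell with little change to its distribution function. We use the classical butterfly network with random switches. Its outputs are the two-dimensional binary nets, whose description by one free sign per dyadic rectangle appears in Bilyk and Feldheim (2017). We prove the properties that we need.

**Lemma 6.** *Let $k=2^d$. There is a map from the settings of $dk/2$ binary switches to sets of active cells in a $k\times k$ array, with one active cell in each row and column, that has the following properties.*

*(i) Each cell is active if and only if $d$ specified switches take specified values.*

*(ii) Each switch has an associated rectangle of $2k$ cells, which always contains exactly two active cells. Flipping the switch exchanges the rows of these two cells and changes nothing else.*

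*Proof of Lemma 6.* Write column and row indices in binary as $x_1\ldots x_d$ and $y_1\ldots y_d$, with the most significant digit first. Starting from the column index, stage $i=1,\ldots,d$ maps

$$
(x_1\ldots x_{d-i+1};\,y_1\ldots y_{i-1})\mapsto(x_1\ldots x_{d-i};\,y_1\ldots y_i).
$$

Here $y_i$ is the sum modulo two of $x_{d-i+1}$ and a switch indexed by $(x_1\ldots x_{d-i};\,y_1\ldots y_{i-1})$. Each stage is a bijection and has $k/2$ switches. The cell $(x,y)$ is active if the composition sends $x$ to $y$. The pair $(x,y)$ determines every intermediate word, and hence one switch value at each stage. This proves (i).

Associate with a switch the cells whose column and row indices begin with its two prefixes. They form a rectangle of $2^i\times2^{d-i+1}$ cells. Its active cells correspond to the two inputs that pass through the switch. A flip exchanges their words after stage $i$, and hence their outputs. This proves (ii). □

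*Proof of Theorem 2.* **Step 1: the priors.** Let $h$ be the largest power of $1/2$ with $h^{2\alpha}\le(n\log^3n)^{-r(\alpha)}$. Then $\log(1/h)\asymp\log n$, and by (1.1),

$$
h^{4\alpha+6}\le(n\log^3n)^{-2},\qquad h^{10\alpha+6}\le(n\log^3n)^{-3}. \tag{A.6}
$$

If $\alpha\le1$, let $a=1$ and let $w$ be the largest power of two not exceeding $(4h)^{2\alpha-2}$. If $\alpha>1$, let $a=h^{\alpha-1}$ and $w=1$. Put $m=wh^2$, so that $a^2m\asymp h^{2\alpha}$. A power of two $k=2^d\le w$ is chosen in Step 3.

Divide $Q_0$ into cells of side $h$, and group them into tiles of $w\times w$ cells. Along the diagonal of each tile, place $w/k$ blocks of $k\times k$ cells. The cells in these blocks are the sites. Choose the active set $\pi$ by applying Lemma 6 in every block, with independent fair switches. There are $S=1/(16m)$ active cells and $Sk$ sites, and each site is active with probability $1/k$.

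Let $\mu_\pi$ have density one outside $Q_0$, density $(1+w)/2$ on the active cells, and density $1/2$ on the rest of $Q_0$. Every row and column of a tile has one active cell, so $\mu_\pi$ has uniform margins.

Fix a smooth function $\gamma\not\equiv0$ supported in $(0,1)$, with $\int\gamma=0$, such that $\gamma$ and its first three derivatives are bounded by $1/8$. Let

$$
\Phi(x,y)=\gamma'(x)\gamma(y)\pm\gamma(x)\gamma'(y),
$$

where the sign is chosen in Step 4. Integration by parts gives

$$
\int\Phi=0,\qquad\int\Phi\,\partial_1\partial_2\Phi=\mp2\|\gamma'\|_2^4. \tag{A.7}
$$

For a site $c$ with lower left corner $t_c$, let $\nu_c$ have distribution function $am\,\Phi\{(t-t_c)/h\}$. This function vanishes outside $c$. Hence $\nu_c$ has zero margins, and $\nu_c(A)=0$ unless $c$ contains a corner of $A$. The density of $\nu_c$ is bounded by $w/32$, so $|\nu_c|\le\mu_\pi/8$ for active $c$. We are thus in the setting of Lemma 5.

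**Step 2: both priors are supported on $\mathcal F_\alpha$.** If $\alpha>1$, then $\mu_\pi$ is uniform. The density $f$ of $\mu_{\pi,\varepsilon}$ is at most $2$, and satisfies

$$
|f(t)-f(t')|\le h^{\alpha-1}\min(1,\|t-t'\|/h)\le\|t-t'\|^{\alpha-1}.
$$

If $\alpha\le1$, let $\widetilde\mu$ have density $w$ on the active cells and zero elsewhere. Its restriction to each tile has the same margins as Lebesgue measure on that tile. For a rectangle $R$ with sides $x\le y$, this gives

$$
\widetilde\mu(R)\le x(y+2wh)\le|R|+2wh|R|^{1/2}.
$$

We also have $\widetilde\mu(R)\le w|R|$. Use the first bound when $|R|>h^2$ and the second otherwise. Because $w\le h^{2\alpha-2}$, we obtain $\widetilde\mu(R)\le3|R|^\alpha$. Therefore $\mu_\pi(R)$ and $\mu_{\pi,\varepsilon}(R)$ are at most $\frac98(|R|+\frac32|R|^\alpha)\le3|R|^\alpha$.

**Step 3: the priors cannot be distinguished.** By Lemma 4,

$$
n\mathcal I(\nu_c)\le z:=Cna^2m^2h^2\log^2n .
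$$

If $\alpha>1$, take $k=1$. Then $\pi$ is nonrandom and (A.4) is trivial. By (A.6), $Sz^2\asymp n^2h^{4\alpha+6}\log^4n\to0$.

If $\alpha\le1$, then (A.6) gives

$$
Sz^2/w\asymp n^2h^{4\alpha+6}\log^4n\to0,\qquad Sz^3\log^2n\asymp n^3h^{10\alpha+6}\log^8n\to0 .
$$

Because $S$ grows as a power of $n$, we have $z\log^2n\to0$. Let $k$ be the largest power of two not exceeding $\min\{w,1/(z\log^2n)\}$. The last display then shows that $Sz^2/k\to0$.

To verify (A.4), obtain $\pi^c$ from $\pi$ by overwriting the $d$ switches in Lemma 6(i). This gives the correct conditional law, and takes at most $d$ flips. By Lemma 6(ii), one flip changes $\mu_\pi$ by $(m/2)\,dv_1\otimes dv_2$. Here $v_1$ is the integral of $1/h$ times the difference of two column indicators, and $v_2$ is defined likewise from two rows. Each $v_i$ is bounded by one, is $(1/h)$-Lipschitz, and vanishes outside the $i$th side of a rectangle of area $2kh^2$. Lemma 4 and the triangle inequality give

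$$
n\mathcal I(\mu_{\pi^c}-\mu_\pi)\le Cd^2kz\le C,\qquad z|\pi^c\triangle\pi|\le4dz\le C .
$$

In both cases $|\mathcal C|z^2/k^2=Sz^2/k\to0$. By Lemma 5, the total variation distance between the two mixtures tends to zero.

**Step 4: the priors separate τ.** If $\mu$ and $\mu'$ have uniform margins, inclusion–exclusion gives $\int F\,d\mu'=\int F'\,d\mu$ for their distribution functions. Hence

$$
\tau(\mu')-\tau(\mu)=4\int(F'-F)\,d(\mu+\mu'). \tag{A.8}
$$

The density of $\mu_\pi$ is constant on each cell. By (A.7) and (A.8), for all $\pi$ and $\varepsilon$,

$$
\tau(\mu_{\pi,\varepsilon})-\tau(\mu_\pi)=\mp\delta_n,\qquad\delta_n=8Sa^2m^2\|\gamma'\|_2^4\asymp h^{2\alpha}.
$$

Next, we show that $\tau(\mu_\pi)$ concentrates around its mean $\bar\tau$. It is nonrandom if $\alpha>1$, so let $\alpha\le1$. A flip changes the distribution function by at most $m/2$, and only on a rectangle of mass $kh^2+m\le2m$. By (A.8), it changes τ by at most $8m^2$. By the inequality of Efron and Stein (1981), the variance of a function of independent variables is at most the sum of its squared maximal changes in each variable. There are $Sd/2$ switches, so

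$$
\operatorname{Var}\{\tau(\mu_\pi)\}\le Cdm^3=o(\delta_n^2).
$$

Choose the sign in $\Phi$ so that the shift $\mp\delta_n$ has the sign of $\bar\tau$, with either choice if $\bar\tau=0$. Then $|\tau|=|\bar\tau|+o_p(\delta_n)$ under the first prior, and $|\tau|=|\bar\tau|+\delta_n+o_p(\delta_n)$ under the second.

Comparing an estimator of $|\tau|$ with $|\bar\tau|+\delta_n/2$ defines a test between the priors. By Step 3, its two error probabilities sum to at least $1-o(1)$. Under one of the priors, the estimator therefore errs by more than $\delta_n/3$ with probability at least $1/2-o(1)$. The claim for τ follows from $\big||\widetilde\tau|-|\tau|\big|\le|\widetilde\tau-\tau|$. □

### A.4 Spearman's ρ and canonical correlations

*Proof of Theorem 3.* For the upper bound, fix $j,l$ with $2^s\le N^{2/5}$. By Lemma 2, a vector $v$ independent of group $g$ satisfies

$$
|v^{\mathrm T}(\widehat\theta_{jl}^{(g)}-\theta_{jl})|\le\sigma_s\|v\|_2+N^{-1/2}\|v\|_1\le6\cdot2^sN^{-1/2}\|v\|_\infty, \tag{A.9}
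$$

except with probability $2n^{-10}$. By (A.2), $\|\widehat{\mathbf a}_j\|_\infty\le C(2^{-j}+\sigma_j)$ and $\|\widehat{\mathbf b}_l\|_\infty\le C(2^{-l}+\sigma_l)\le C$. One third of the error in estimating $\rho_{jl}$ equals

$$
(\widehat\theta^{(0)}_{jl}-\theta_{jl})^{\mathrm T}(\widehat{\mathbf a}_j\otimes\widehat{\mathbf b}_l)
+\theta_{jl}^{\mathrm T}\{(\widehat{\mathbf a}_j-\mathbf a_j)\otimes\widehat{\mathbf b}_l\}
+\theta_{jl}^{\mathrm T}\{\mathbf a_j\otimes(\widehat{\mathbf b}_l-\mathbf b_l)\}.
$$

By (A.9), the first term is bounded by $C(N^{-1/2}+2^{3s/2}/N)\le CN^{-2/5}$. The second term is $v^{\mathrm T}(\widehat\theta^{(1)}_{j0}-\theta_{j0})$ for a vector $v$ independent of group 1. The bounded margins give $\|v\|_\infty\le C2^{-j}$, so (A.9) bounds this term by $CN^{-1/2}$. The third term is treated in the same way. Summing, and bounding the omitted terms by Lemma 1, gives $|\widehat\rho-\rho|\le CN^{-2/5}\log^2n$.

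For the lower bound, take a power of $1/2$ with $h\asymp(n\log^3n)^{-2/5}$. Let the sites be the $1/(4h)$ intervals $(x_c,x_c+h]$ that partition $(\frac18,\frac38]$. Make all of them active, so that $k=1$, and let $\mu_\pi$ be uniform. Fix a smooth $G$ with $G(0)=0$ and $G(1)>0$, such that $G'$ is supported in $(\frac58,\frac78)$ and $|G'|,|G''|\le1/4$. Let $\nu_c$ have distribution function

$$
h\Big\{\gamma\Big(\frac{x-x_c}h\Big)G(y)+\gamma'\Big(\frac{x-x_c}h\Big)G'(y)\Big\}.
$$

Its density is supported in $Q_0$ and bounded by $1/16$, so $\mu_{\pi,\varepsilon}\in\mathcal F_1\subset\mathcal F_\alpha$. Moreover, $\nu_c(A)=0$ unless an endpoint of the first side of $A$ lies in $c$.

The functions $G$ and $G'$ are Lipschitz, so $\mathcal I_2(G)+\mathcal I_2(G')\le C$. Lemma 4 then gives $n\mathcal I(\nu_c)\le z:=Cnh^3\log n$, and $|\mathcal C|z^2\to0$. By Lemma 5, the two mixtures cannot be distinguished.

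Under $\mu_{\pi,\varepsilon}$, the second margin is uniform, and the first has density $1+G(1)\sum_c\varepsilon_c\gamma'\{(x-x_c)/h\}$. Substitute these into $\rho=12\iint F\,dF_1dF_2-3$. Using $\int\gamma=\int\gamma'=\int x\gamma'(x)\,dx=\int\gamma\gamma'=0$, we obtain

$$
\rho(\mu_{\pi,\varepsilon})=3hG(1)^2\|\gamma'\|_2^2,\qquad\rho(\mu_\pi)=0 .
$$

The testing argument used for Theorem 2 completes the proof. □

*Proof of Theorem 4.* Because $\kappa\le1$, the assumption implies $(p+q)^2\le n$. Theorem 1 and a union bound show that, with probability at least $1-n^{-7}$, every entry of $\widehat{\mathbf S}-\mathbf S$ is bounded by $\epsilon_n$. This gives the bound on the spectral norm.

Put $e=(p+q)\epsilon_n/\kappa\le1/2$. The estimate of (2.1) factors as

$$
\big(\widehat{\mathbf S}_{\mathbf{XX}}^{-1/2}\mathbf S_{\mathbf{XX}}^{1/2}\big)
\big(\mathbf S_{\mathbf{XX}}^{-1/2}\widehat{\mathbf S}_{\mathbf{XY}}\mathbf S_{\mathbf{YY}}^{-1/2}\big)
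\big(\mathbf S_{\mathbf{YY}}^{1/2}\widehat{\mathbf S}_{\mathbf{YY}}^{-1/2}\big).
$$

The middle factor is within $e$ of (2.1). The outer factors have singular values between $(1+e)^{-1/2}$ and $(1-e)^{-1/2}$. Hence

$$
\frac{\tau_i^c-e}{1+e}\le\widehat\tau_i^c\le\frac{\tau_i^c+e}{1-e},
$$

and $|\widehat\tau_i^c-\tau_i^c|\le4e$.

For the converse, give $(X_1,Y_1)$ the laws in the proof of Theorem 2, and let all other components be independent and uniform. Then $\mathbf S_{\mathbf{XX}}$ and $\mathbf S_{\mathbf{YY}}$ are identity matrices, and $\tau_1^c=|\tau|$. The data on the other components can be simulated from the data on $(X_1,Y_1)$ without knowing $\mu$. Theorem 2 therefore applies. □
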